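# A Zero–One Law for Equitable Statistics in the Hidden-Signal Copula Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) called a dependence measure robust-equitable if it equals $p$ when a proportion $p$ of the data follows a deterministic relationship and the rest is independent noise. This is a property of a parameter, whereas data sets are ranked by a statistic. We determine when the sampling distribution of a statistic can be free of the relationship, and at what cost in power. Take $d$ continuous variables with unknown marginals, and keep $p$ away from $0$ and $1$. Consider all relationships that occupy at most $Lg_j$ dyadic cubes of side $2^{-j}$, where $L\ge2$, $g_0=1$, $2\le g_{j+1}/g_j\le 2^d$ and $g_j=o(2^{jd})$. If $\sum_j2^{jd}/g_j^2$ diverges, an explicit rank estimator of the copula correlation is uniformly asymptotically normal with variance $p(1-p)/n$, as if the signal observations were labelled. If the series converges, no statistic whose distribution is asymptotically free of the relationship, uniformly over the class, has power against changes of order $n^{-1/2}$ in $p$. For two variables related by a curve of length at most $L_n\ge100$ on the copula scale, the labelled-data performance is attainable if and only if $L_n=o(\sqrt{\log n})$.

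## 1. INTRODUCTION

When many sets of variables are screened for dependence, only those with the highest scores are examined further. Reshef et al. (2011) therefore asked for equitability: equally noisy relationships should receive similar scores, whatever their shape. Their maximal information coefficient was criticised for low power (Simon and Tibshirani, 2014). Whether equitability must be paid for in power has been debated ever since.

Kinney and Atwal (2014) showed that equitability with respect to $R^2$ is impossible under a broad noise model. Ding and Li (2013) proposed another model, in which a proportion $p$ of the observations lie on a deterministic relationship and the others have independent coordinates. They showed that the copula correlation, Ccor, equals $p$ for every relationship. They also estimated Ccor at rate $n^{-1/4}$ for copulas whose density is smooth where it is low; see also Ding et al. (2017). More recently, Yang, Azadkia and Wang (2025) introduced a rank coefficient aimed at singular dependence, and proved consistency results and a central limit theorem under independence.

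These results do not tell us whether a ranking of data sets is fair. An estimator of an equitable parameter may have a bias or a variance that depends on the relationship. Reshef et al. (2020) studied equitability as a property of a statistic, and tied it to power for distinguishing different strengths. They asked how large a class of relationships can be treated equitably, and listed the fraction of deterministic signal among the possible notions of strength.

We answer this question in the model of Ding and Li, for classes defined by the size of the relationship. Only two things can happen. Either some rank statistic is equitable and as accurate as an oracle who knows which observations are signal, or every equitable statistic has zero local power at the oracle's scale $n^{-1/2}$. A series test on covering numbers decides between the two. Curves in the plane fall on the favourable side, but only because the series diverges logarithmically. As a result, the admissible curve length is exactly $o(\sqrt{\log n})$.

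The closest work on estimation concerns mixtures with one unknown component (Patra and Sen, 2016). Nguyen and Matias (2014) obtained root-$n$ estimators when the unknown density vanishes on an interval, and conjectured that none is efficient. For a Gaussian sample with one-sided contamination, Carpentier et al. (2021) found that the parametric rate survives up to square-root-many outliers. This is a single-scale analogue of our threshold. Related detection problems were studied by Arias-Castro, Donoho and Huo (2006), Arias-Castro et al. (2008), and Chatterjee and Zeitouni (2018).

Our proofs borrow several ideas. The last two papers use inverse-distance weights to gain a factor $\sqrt{\log n}$ along a path, and our kernel generalises those weights. The series is familiar from capacity criteria for percolation on trees (Lyons, 1992). The lower bound uses the second-moment method (Ingster and Suslina, 2003) with unpredictable random sets (Benjamini, Pemantle and Peres, 1998; Arias-Castro et al., 2008). It gives a quantitative form of the principle that zero information rules out regular estimation (Chamberlain, 1986). Our random curves bend slightly at every scale, like those of Leighton and Shor (1989), and we analyse them by local nondeterminism (Berman, 1973).

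Section 2 describes the model and the classes of relationships. Section 3 defines equitability for a statistic and states the zero–one law. Section 4 gives the two finite-sample bounds behind it and constructs the estimator. Section 5 contains the proofs, and Section 6 discusses the scope of the results.

## 2. HIDDEN RELATIONSHIPS AND THEIR SIZE

### 2.1. The Mixture-Copula Model

We identify a copula with its probability measure on $[0,1]^d$, $d\ge2$. Let $\Pi$ be the independence copula, and let $C_+$ be the uniform distribution on the main diagonal. A *relationship* is a copula $C_s$ whose support has Lebesgue measure zero.

For a class $\mathcal S$ of relationships, $\mathcal P(p,\mathcal S)$ denotes all distributions on $\mathbb R^d$ with continuous marginals and copula
$$C=pC_s+(1-p)\Pi,\qquad C_s\in\mathcal S .$$
The data are $n$ independent observations from such a distribution. The copula correlation is $\mathrm{Ccor}=\sup_A|C(A)-\Pi(A)|$, and in this model it equals $p$.

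If the relationship and the marginals were known, the number of observations on the support of $C_s$ would be sufficient for $p$. That number is binomial, so the oracle variance is $p(1-p)/n$.

We fix $p_0\in(0,1/2)$ and always take $p\in[p_0,1-p_0]$. In bounds, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $d$ and $p_0$.

### 2.2. Three Classes of Relationships

A *gauge* is a sequence $g=(g_j)_{j\ge0}$ with $g_0=1$, $2\le g_{j+1}/g_j\le2^d$ and $g_j=o(2^{jd})$. A dyadic cube of *level* $j$ has side $2^{-j}$. For $L\ge1$ we consider the following classes.

- $\mathcal S(g,L)$ consists of the copulas that give positive mass to at most $Lg_j$ cubes of level $j$, for every $j$.
- $\mathcal C(L)$ consists of the bivariate copulas concentrated on a continuous path of length at most $L$. The path may cross or retrace itself, so circles, crosses and branching curves are included.
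- $\mathcal L(k,L)$, for $1\le k<d$, consists of the copulas concentrated on the image of an $L$-Lipschitz map from $[0,1]^k$ to $\mathbb R^d$. Here the $d$ variables are functions of $k$ latent ones.

Every relationship belongs to some $\mathcal S(g,1)$. Indeed, if it charges $N_i$ cubes of level $i$, take $g_j=\max_{i\le j}2^{j-i}N_i$.

A path of length $L$ splits into at most $2L2^j$ arcs of length at most $2^{-j}$, and each arc meets at most four half-open squares of level $j$. Likewise, the $L$-Lipschitz image of a $k$-dimensional cube of level $j$ meets at most $(L\sqrt k+2)^d$ cubes of level $j$. Hence
$$\mathcal C(L)\subset\mathcal S\big((2^j),8L\big),\qquad \mathcal L(k,L)\subset\mathcal S\big((2^{jk}),(L\sqrt k+2)^d\big).\tag{1}$$

All our bounds are governed by the partial sums
$$\Lambda(J)=\sum_{j=0}^J\frac{2^{jd}}{(Lg_j)^2}.$$

## 3. EQUITABLE STATISTICS

### 3.1. Inequity and Sensitivity

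For a real-valued statistic $T$ based on $n$ observations, write
$$\Delta_T(P,P')=\sup_x|P(T\le x)-P'(T\le x)| .$$

**Definition 1.** The *inequity* of $T$ on $\mathcal S$ is
$$\iota(T)=\sup_p\ \sup_{P,P'\in\mathcal P(p,\mathcal S)}\Delta_T(P,P').$$
A sequence $T_n$ is *equitable* if $\iota(T_n)\to0$.

Thus equally noisy relationships must have nearly the same chance of exceeding any cutoff. A constant statistic has this property, so we must also measure how $T$ responds to $p$.

**Definition 2.** Let $h>0$, with $p$ and $p+h/\sqrt n$ in $[p_0,1-p_0]$. The *sensitivity* of $T$ is
$$\sigma(T;p,h)=\sup\{\Delta_T(P,P'):P\in\mathcal P(p,\mathcal S),\ P'\in\mathcal P(p+h/\sqrt n,\mathcal S)\}.$$
A sequence $T_n$ is *blind* if $\sigma(T_n;p,h)\to0$ for all fixed $p\in[p_0,1-p_0)$ and $h>0$.

Any test that compares a blind statistic with a cutoff has power asymptotically no larger than its size against these alternatives.

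**Definition 3.** A sequence $T_n$ is *oracle-efficient* if
$$\sup_p\ \sup_{P\in\mathcal P(p,\mathcal S)}\ \sup_x\Big|P\Big(\frac{\sqrt n\,(T_n-p)}{\sqrt{p(1-p)}}\le x\Big)-\Phi(x)\Big|\to0,$$
where $\Phi$ is the standard normal distribution function.

An oracle-efficient sequence is equitable. Its sensitivity tends to the oracle's value $2\Phi\big(h/(2\sqrt{p(1-p)})\big)-1>0$. In all three definitions the class may depend on $n$.

### 3.2. The Zero–One Law

**Theorem 1.** *Fix a gauge $g$ and $L\ge2$, and let $\mathcal S=\mathcal S(g,L)$.*

1. *If $\sum_j2^{jd}/g_j^2=\infty$, there is an oracle-efficient sequence of rank statistics. It is also consistent for Ccor under every distribution with continuous marginals.*
2. *If $\sum_j2^{jd}/g_j^2<\infty$, every equitable sequence of statistics is blind.*

The second part covers all statistics, whether or not they estimate a dependence measure. The test is finer than dimension. For example, a gauge of order $2^{jd/2}j^\alpha$ falls under the first part exactly when $\alpha\le1/2$.

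### 3.3. Curves and Surfaces

For two variables, the natural measure of complexity is the length of the curve.

**Theorem 2.** *Let $d=2$ and $\mathcal S=\mathcal C(L_n)$, with $L_n\ge100$.*

1. *An oracle-efficient sequence exists if and only if $L_n=o(\sqrt{\log n})$. It can be chosen to be rank-based.*
2. *If $\liminf_n L_n/\sqrt{\log n}>0$, every equitable sequence is blind.*
3. *Let $L_n=L$ be fixed and $n$ large. There is an oracle-efficient rank sequence with*
$$\iota(T_n)\le \frac{CL\log\log n}{\sqrt{\log n}},$$
*while every statistic satisfies*
$$\iota(T)\ge\frac{cL}{\sqrt{\log n}}\Big(\frac{\sigma(T;p,h)}{1+h}\Big)^2 .$$

Taking $L_n=100+(\log n)^{1/4}$ gives one sequence that is oracle-efficient on every fixed class $\mathcal C(L)$. The third part determines, up to a factor $\log\log n$, the smallest inequity compatible with nonvanishing sensitivity.

With more variables, the threshold is half the ambient dimension.

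**Proposition 1.** *If $k\le d/2$, then for every $L$ there is an oracle-efficient rank sequence on $\mathcal L(k,L)$. If $d/2<k<d$ and $L$ is at least a constant $L_0(d)$, every equitable sequence on $\mathcal L(k,L)$ is blind.*

## 4. FINITE-SAMPLE BOUNDS

### 4.1. Equitability Limits Sensitivity

**Theorem 3.** *Let $n\ge2$, and suppose that one of the following holds.*

- *(a) $\mathcal S=\mathcal S(g,L)$ with $L\ge2$, and $a^2=1+\Lambda(\lceil\log_2n\rceil)$.*
- *(b) $\mathcal S=\mathcal L(k,L)$ with $d/2<k<d$ and $L\ge L_0(d)$, and $a=1$.*
- *(c) $\mathcal S=\mathcal C(L)$ with $L\ge100$, and $a^2=1+L^{-2}\log n$.*

*Then every statistic $T$ satisfies*
$$\sigma(T;p,h)\le C(1+h)\sqrt{a\,\iota(T)}.\tag{2}$$

The proof moves mass $t/\sqrt n$ from the noise to a faint random branch of the relationship. This changes $p$ by an amount linear in $t$. Averaged over the branch, however, it changes the distribution of the sample by only $O(at^2)$. An equitable statistic must react as it would if the mass had been added to the main branch. Many small steps then move $p$ by $h/\sqrt n$ while hardly moving the distribution of $T$.

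### 4.2. An Oracle-Efficient Estimator of the Copula Correlation

We first find a set of small volume that contains all but $o(n^{-1/2})$ of the signal. We then count fresh observations in that set. Given $g$ and $L\ge1$, put
$$J=\Big\lfloor\frac{\log_2n}{8d}\Big\rfloor,\quad\Lambda=\Lambda(J),\quad\eta=\frac{\log\Lambda}{\sqrt\Lambda},\quad n_1=\Big\lceil\frac n{\log\Lambda}\Big\rceil,\quad m=n-2n_1 .$$
Let $j_0$ be the smallest $j$ with $3^dLg_j2^{-jd}\le\eta/2$. Split the sample into three parts, of sizes $n_1$, $n_1$ and $m$.

*Grid.* Cut each axis at the order statistics of the first part with ranks $\lceil in_12^{-J}\rceil$, $0<i<2^J$. This gives $N=2^{Jd}$ cells, which we index by the dyadic cubes of level $J$. A *$j$-box* is a set of cells whose indices make up a dyadic cube of level $j$. Let $B_j(z)$ be the $j$-box containing the cell $z$.

*Screening.* Let $\hat Q$ be the empirical distribution of the second part on the cells, and let $\hat\pi$ be the product of its $d$ marginals. Define
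$$\hat c(z)=\frac{\sum_{j=j_0}^J2^{jd}g_j^{-1}\hat Q(B_j(z))}{\sum_{j=j_0}^J2^{jd}g_j^{-1}\hat\pi(B_j(z))}.$$
This copula density estimate pools many bandwidths, with weight $1/g_j$ on bandwidth $2^{-j}$. Let $A$ consist of the $\lceil\eta N\rceil$ cells where $\hat c$ is largest, with ties broken in a fixed order.

*Counting.* Let $\tilde Q$ and $\tilde\pi$ be the corresponding distributions for the third part. Put
$$T^0=\frac{\tilde Q(A)-\tilde\pi(A)}{1-\tilde\pi(A)},\qquad T^1=\frac12\sum_z|\tilde Q(z)-\tilde\pi(z)|,\qquad T_n=\max(T^0,\ T^1-2n^{-1/4}).$$
Set $T_n=0$ if any step is undefined. The statistic depends on the data only through the coordinatewise ranks. The plug-in term $T^1$ serves only to give consistency outside the mixture model.

**Theorem 4.** *There is a constant $\Lambda_0$, depending only on $d$ and $p_0$, with the following property. If $\Lambda\ge\Lambda_0$, then for all $p\in[p_0,1-p_0]$ and $P\in\mathcal P(p,\mathcal S(g,L))$,*
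$$\sup_x\Big|P\Big(\frac{\sqrt m\,(T_n-p)}{\sqrt{p(1-p)}}\le x\Big)-\Phi(x)\Big|\le C\,\frac{\log\Lambda}{\sqrt\Lambda}.\tag{3}$$
*If $\Lambda\to\infty$, where $g$ and $L$ may depend on $n$, then $T_n\to\mathrm{Ccor}$ in probability under every distribution with continuous marginals.*

## 5. PROOFS

### 5.1. Proof of Theorem 3

Throughout this subsection, $J=\lceil\log_2n\rceil$. All three cases use the following reduction.

**Lemma 1.** *Let $a,C_0\ge1$, and divide $[0,1]^d$ into small cubes by a regular grid. Let $v$ be a random probability density that is constant on the small cubes and has finitely many possible values. Form a measure $\nu$ by spreading the $v$-mass of each small cube according to a rescaled random copula with mean $\Pi$. These copulas are independent of each other and of $v$. Assume the following.*

1. *$Ev=1$, the first $d-1$ marginals of $v$ are uniform, and no small cube has mass above $1/n$.*
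2. *If $v'$ is an independent copy of $v$ and $I=\int vv'$, then $Ee^{\theta(I-1)}\le e^{C_0a^2\theta^2}$ for $0\le\theta\le1/(C_0a^2)$.*
3. *$\mathcal S$ contains $C_+$. Almost surely, it contains the copula of $(pC_++\varepsilon\nu)/(p+\varepsilon)$ whenever $p\ge p_0$ and $0<\varepsilon\le1/(C_0\sqrt n)$.*

*Then (2) holds, with a constant depending only on $C_0$ and $p_0$.*

*Proof.* Constants in this proof may depend on $C_0$. Let $\varepsilon=t/\sqrt n$ with $0<t\le c/a$ and $p+\varepsilon\le1-p_0$. Let $\varphi$ be the last marginal density of $v$, which is also that of $\nu$. The last marginal of $(pC_++\varepsilon\nu)/(p+\varepsilon)$ has density
$$\rho=1+\frac{\varepsilon(\varphi-1)}{p+\varepsilon},$$
and its other marginals are uniform. Regarding $\rho$ as a function of the last coordinate, define
$$P_p=pC_++(1-p)\Pi,\qquad P_{p,\nu}=pC_++\varepsilon\nu+(1-p-\varepsilon)\rho\,\Pi .$$
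By assumption 3, $P_p\in\mathcal P(p,\mathcal S)$ and $P_{p,\nu}\in\mathcal P(p+\varepsilon,\mathcal S)$. We claim that
$$\mathrm{TV}\big(EP_{p,\nu}^{\otimes n},\,P_p^{\otimes n}\big)\le Cat^2.\tag{4}$$

First replace $\nu$ by $v$. Condition on $v$, on which observations come from the $\varepsilon$-component, and on the small cubes containing them. If these cubes are distinct, the positions within them are independent and uniform in both models. The probability that they are not distinct is at most $n^2\varepsilon^2/n=t^2$. So the replacement costs at most $t^2$ in total variation.

Put $w=v-1$. Let $H$ be the identity on $L^2(\Pi)$ plus $(1-p-\varepsilon)/(p+\varepsilon)$ times the orthogonal projection onto functions of the last coordinate. Then $\|H\|\le1/p_0$ and $\int Hw=0$. The likelihood ratio $dP_{p,v}/dP_p$ equals $1$ on the diagonal and $1+\varepsilon Hw/(1-p)$ elsewhere. With $w'=v'-1$, it follows that
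$$1+\chi^2\big(EP_{p,v}^{\otimes n},P_p^{\otimes n}\big)=E\Big(1+\frac{\varepsilon^2\langle Hw,Hw'\rangle}{1-p}\Big)^n\le E\exp\Big(\frac{t^2\langle Hw,Hw'\rangle}{1-p}\Big).$$
For each integer $s\ge1$,
$$0\le E\langle Hw,Hw'\rangle^s=\|H^{\otimes s}E(w^{\otimes s})\|^2\le p_0^{-2s}E(I-1)^s .$$
Expanding the exponential gives $1+\chi^2\le Ee^{\theta(I-1)}$ with $\theta=t^2/p_0^3$. Assumption 2 yields $\chi^2\le Ca^2t^4$. Since $\mathrm{TV}\le\sqrt{\chi^2}$, this proves (4).

Every $P_{p,\nu}$ is within $\iota=\iota(T)$ of $P_{p+\varepsilon}$ in the distance $\Delta_T$. Averaging over $\nu$ and using (4), we get
$$\Delta_T(P_p,P_{p+\varepsilon})\le\iota+Cat^2 .$$
Apply this $\ell$ times with $t=h/\ell$, where $\ell\ge ha/c$ is an integer. Changing to arbitrary distributions at the two ends costs a further $2\iota$. Thus
$$\sigma(T;p,h)\le(\ell+2)\iota+Cah^2/\ell .$$
If $0<a\iota\le1$, the choice $\ell=\lceil ha/c+h\sqrt{a/\iota}\,\rceil$ gives (2). If $\iota=0$, let $\ell\to\infty$. If $a\iota>1$, (2) is trivial. ∎

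**Case (a).** Let $M_j$ be the largest power of two not exceeding $\min(2^{jd},Lg_j/2)$. Then $M_0=1$, and $b_j=M_{j+1}/M_j$ is a power of two between $2$ and $2^d$.

The children of a dyadic cube form $2^{d-1}$ antipodal pairs. Start from the unit cube. In each retained cube of level $j$, retain $b_j/2$ of these pairs, chosen uniformly and independently of all other choices.

Each pair has one child in each half of every axis. By induction, the uniform distribution on the $M_j$ retained cubes of level $j$ is a copula with mean $\Pi$. Let $v$ be its density at level $J$, and let $\nu$ be the weak limit as $j\to\infty$. Then $\nu$ has the form required in Lemma 1. Assumption 1 holds because $M_J\ge2^J\ge n$. Assumption 3 holds because a mixture of $C_+$ and $\nu$ charges at most $2^j+M_j\le Lg_j$ cubes of level $j$.

For assumption 2, let $Z_j$ count the cubes of level $j$ retained in both of two independent constructions. This is a branching process with at most $2^d$ offspring per individual. Its mean is $e_j=M_j^22^{-jd}$, and $I=Z_J/e_J$. Moreover,
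$$V:=\sum_{j=1}^J\frac1{e_j}\le4\sum_{j\ge1}2^{-jd}+16\Lambda(J)\le16a^2 .$$
If $0\le\xi\le2^d$ and $0\le x\le2^{-d}$, then $Ee^{x\xi}\le\exp\{x(1+2^dx)E\xi\}$. Define
$$\theta_J=\theta,\qquad\theta_j=\theta_{j+1}+2^d\theta_{j+1}^2/e_{j+1}.$$
Suppose that $2^{d+2}\theta V\le1$. Backward induction gives $\theta_j\le\theta+2^{d+2}\theta^2V\le2\theta$, and hence $\theta_{j+1}/e_{j+1}\le2^{-d}$. Therefore
$$E\big[e^{\theta_{j+1}Z_{j+1}/e_{j+1}}\mid Z_j\big]\le e^{\theta_jZ_j/e_j}.$$
Iterating gives $Ee^{\theta I}\le e^{\theta_0}\le\exp(\theta+2^{d+2}V\theta^2)$, which is assumption 2.

**Case (b).** Use the same construction with $g_j=2^{j\kappa}$, where $\kappa=k-1/4$, and with $2$ in place of $L$. Then $M_j=2^{\lfloor j\kappa\rfloor}$. Since $2\kappa-d\ge1/2$, the sum $V$ is bounded. So assumptions 1 and 2 hold with $a=1$.

Put $b=4k$. Each retained cube has $2^{b\kappa}=(2^{b-1})^k$ retained descendants $b$ levels below it. Build a Cantor set in $[0,1]^k$ by repeatedly dividing each side into $2^b$ parts and keeping every other part. It has the same branching number. Matching the two trees therefore defines a map from this Cantor set onto the support of $\nu$.

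Two points first separated at stage $i+1$ are at least $2^{-b(i+1)}$ apart, and their images are at most $\sqrt d\,2^{-bi}$ apart. The map is thus $\sqrt d\,2^b$-Lipschitz. Shrink the Cantor set into $[0,1/3]^k$, and map a segment of length $1/3$ in $[2/3,1]^k$ linearly onto the diagonal. The combined map has Lipschitz constant at most some $L_0(d)$. By Kirszbraun's theorem it extends to $[0,1]^k$ with the same constant. This verifies assumption 3.

**Case (c).** Now the hidden branch must have bounded length. Let $\delta=2^{-J}$. For a dyadic interval $D$, let $\psi_D$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. With independent standard normal coefficients, define
$$G(x)=J^{-1/2}\int_0^x\Big(\xi_0+\sum_{|D|\ge2\delta}\xi_D\psi_D(y)\Big)\,dy .$$
Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

**Lemma 2.** *Let $\beta\in\{1,\sqrt2\}$ and $s\ge2$. Let $Y_s(\beta)$ count the tuples $x_1<\dots<x_s$ in $\delta\mathbb Z\cap[0,1)$ such that $\|\beta G(x_{i+1})-\beta G(x_i)\|_{\mathbb Z}\le2\delta$ for all $i<s$. Then, for an absolute constant $C_1$,*
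$$EY_s(\beta)\le\delta^{-1}(C_1J)^{s-1}.$$

*Proof.* Fix a tuple. Order its $s-1$ gaps $[x_i,x_{i+1})$ by decreasing length, breaking ties from left to right. Consider a gap $\Gamma$ of length $r$. Among the gaps earlier in this order, call the nearest one on each side of $\Gamma$ a *guard*. Let $R$ be the smallest length of a guard, or $R=1$ if there is none. Then $R\ge r$.

Let $\tau^2$ be the conditional variance of the increment of $G$ over $\Gamma$, given its increments over all earlier gaps. We first show that
$$\tau\ge c\,r\sqrt{\log(eR/r)/J}.\tag{5}$$

For a step function $w=w_0+\sum_{|D|\ge2\delta}w_D\psi_D$, put $\mathcal E(w)=w_0^2+\sum w_D^2$. The variable $w_0\xi_0+\sum w_D\xi_D$ has variance $\mathcal E(w)$. Its covariance with the increment of $G$ over an interval is $J^{-1/2}$ times the integral of $w$ over that interval. If $w$ integrates to zero over every earlier gap, this variable is independent of the earlier increments. The Cauchy–Schwarz inequality then gives
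$$\tau\ge\frac{\int_\Gamma w}{\sqrt{J\mathcal E(w)}}.\tag{6}$$

Choose a dyadic interval $D_1\subset\Gamma$ of length at least $\max(\delta,r/4)$. Let $D_1\subset\dots\subset D_b$ be all the dyadic intervals of length at most $R$ that contain it. Then $b\ge c\log(eR/r)$. Put $w^*=\sum_{i\le b}1_{D_i}$, so that $\int w^*\le2R$.

The coefficient $w^*_D$ vanishes unless $D$ strictly contains $D_1$. In that case $|w_D^*|\le\min(1,2|D_b|/|D|)$. Hence $\mathcal E(w^*)\le b+5$.

Since $|D_b|\le R$, the function $w^*$ vanishes on all earlier gaps except possibly the guards. In each guard choose a dyadic interval $D'$ of length at least $\max(\delta,R/4)$. Subtract from $w^*$ the multiple of $1_{D'}$ that makes the integral over that guard zero. The multiple is at most $8$, and $\mathcal E(1_{D'})\le2$. The resulting $w$ has $\mathcal E(w)\le Cb$ and $\int_\Gamma w\ge br/4$. So (6) proves (5).

A normal variable with standard deviation $\tau$, reduced modulo one, has density at most $1+1/\tau$. The right side of (5) is bounded. Revealing the increments in the chosen order, we find that the tuple is counted with probability at most
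$$\prod_{i=1}^{s-1}\frac{C\delta\sqrt J}{r_i\sqrt{\log(eR_i/r_i)}},\tag{7}$$
where $r_i$ and $R_i$ belong to the $i$th gap from the left.

Arrange the gaps in a binary tree. The root is the first gap in the order, and the two subtrees are built recursively from the gaps to its left and right. The parent of any other gap is the later of its guards. Thus $R_i$ is the length of the parent, or $1$ at the root. There are at most $4^{s-1}$ trees, and the tree determines the index of each parent.

For any $R\le1$, grouping $r$ into dyadic ranges gives
$$\sum_{r\in\delta\mathbb N,\ 0<r\le R}\frac{\delta\sqrt J}{r\sqrt{\log(eR/r)}}\le C\sqrt J\sum_{i=0}^J(i+1)^{-1/2}\le CJ .$$
For a fixed tree, sum (7) over the gap lengths, starting from the leaves. The result is at most $(CJ)^{s-1}$. Summing over the trees and the $\delta^{-1}$ values of $x_1$ completes the proof. ∎

We now construct $v$. Since $E\int_0^1|G'|\le\sqrt2$, Markov's inequality shows that the event
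$$\mathcal G=\Big\{\int_0^1|G'|\le8,\quad Y_3(1)\le4\delta^{-1}(C_1J)^2\Big\}$$
has probability at least $1/2$. Draw $G$ conditionally on $\mathcal G$, and let $U$ be an independent uniform variable on $[0,1)$. In each grid column $[x,x+\delta)$, select the square of level $J$ at height $U+G(x)$ modulo one. Call the uniform density on the selected squares a *tile*. A tile has mean $1$, and its first marginal is uniform.

For two independent tiles, the integral of their product is the number $Z$ of common squares, and $EZ=1$. Without the conditioning, the difference of the two height functions is, modulo one, an independent uniform shift of a copy of $\sqrt2G$. At a common square this difference is within $\delta$ of an integer. The conditioning increases nonnegative expectations by a factor of at most $4$. Hence, for $s\ge2$,
$$E\binom Zs\le4\cdot2\delta\cdot EY_s(\sqrt2)\le8(C_1J)^{s-1}.$$
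For $0\le x\le c/J$, it follows that
$$Ee^{xZ}=\sum_{s\ge0}(e^x-1)^sE\binom Zs\le e^x+CJx^2\le e^{x+CJx^2}.\tag{8}$$

Let $q=\min(\lfloor L/100\rfloor,\lfloor\sqrt J\rfloor)$, so that $J/q^2\le Ca^2$. Form $v$ by filling a $q\times q$ grid with independent rescaled tiles, each of mass $q^{-2}$. Assumption 1 holds because $\delta\le1/n$. The overlap $I$ is the average of $q^2$ independent copies of $Z$. So (8) gives
$$Ee^{\theta(I-1)}\le e^{CJ\theta^2/q^2}\qquad\text{for }0\le\theta\le cq^2/J,$$
which is assumption 2.

To form $\nu$, place in each selected square a rescaled copy of the uniform distribution on $\{(x,x+U'\bmod1)\}$. Each square has its own independent uniform shift $U'$.

It remains to check the length. In an unscaled tile, take the graph of $U+G$ modulo one, the boundary of the tile, the boundaries of the selected squares, and the shifted diagonals inside them. These form a connected finite union of segments, of length at most $9+4+4+\sqrt2<20$. The rescaled copies, together with the main diagonal, form a connected union of length at most $22q$. Traversing each edge twice gives a path of length at most $44q$ that carries $pC_++\varepsilon\nu$.

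If a row of a tile has $y$ selected squares, then $\binom y3\le Y_3(1)\le CnJ^2$, so $y\le C\sqrt n$. The marginal density $\varphi$ is an average of such row counts, and hence $\varphi\le C\sqrt n$. For $C_0$ large and $\varepsilon\le1/(C_0\sqrt n)$, we get $\rho\le2$. Passing to the copula is then a $2$-Lipschitz map. The image of the path has length at most $88q\le L$, which is assumption 3. This completes the proof of Theorem 3. ∎

### 5.2. Proof of Theorem 4

We use the notation of Section 4.2. Since $T_n$ is a rank statistic, we may assume uniform marginals. From $g_j\ge2^j$ we have $\Lambda\le N\le n^{1/8}$. So a large $\Lambda_0$ forces $n$ to be large, and gives $m\ge n/2$ and $\eta\ge\max(n^{-1/16},1/N)$.

**The grid.** The Dvoretzky–Kiefer–Wolfowitz inequality bounds by $2e^{-2n'x^2}$ the probability that an empirical distribution function based on $n'$ points deviates by more than $x$. Thus, outside an event of probability $O(1/n)$, every marginal empirical distribution function of each part is within $n^{-7/16}$ of the uniform one. Call a part with this property *regular*. We condition on a regular first part.

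Let $\pi$ and $\mu$ be the measures induced on the cells by $\Pi$ and $pC_s$. A new observation has cell distribution
$$Q=\mu+(1-p)\pi,$$
and $\pi$ is the product of the marginals of $Q$. Each cut point is within $2n^{-7/16}<2^{-J}$ of its dyadic position. Therefore
$$\mu\text{ charges at most }3^dLg_j\text{ of the }j\text{-boxes, for each }j\le J.\tag{9}$$

Since $2^J\le n^{1/16}$, each marginal probability of $\pi$ is $2^{-J}(1+O(n^{-3/8}))$. The same holds for $\hat\pi$ and $\tilde\pi$ when their parts are regular. All three measures then give each cell a mass between $1/(2N)$ and $2/N$.

For a function $f\ge0$ on the cells, let $f_i$ be its conditional expectation under $\pi$ given the $i$th coordinate. Expanding the product of the marginals gives, for a regular second part,
$$\hat\pi f=\pi f+(\hat Q-Q)\sum_{i=1}^df_i+O(n^{-3/4})\,\pi f.\tag{10}$$
The same expansion holds for the third part.

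**The kernel.** For $j<j_0$ we have $2^{jd}/(Lg_j)^2\le C2^{-jd}/\eta^2$. These terms sum to at most $C\Lambda/\log^2\Lambda\le\Lambda/2$. So $j_0\le J$, and the levels from $j_0$ to $J$ contribute at least $\Lambda/2$ to $\Lambda$. Put
$$K_z(y)=\frac1{\sqrt{3\Lambda}}\sum_{j=j_0}^J\frac{2^{jd}}{Lg_j}\,1\{y\in B_j(z)\},\qquad u(z)=\mu K_z .$$
Then $\hat c(z)=\hat QK_z/\hat\pi K_z$.

Under the uniform distribution on the cells, the functions $2^{id/2}1_{B_i(z)}$ and $2^{jd/2}1_{B_j(z)}$ have inner product $2^{-|i-j|d/2}$. This matrix has row sums at most $3$. Hence
$$N^{-1}\sum_yK_z(y)^2\le1,\qquad\max_yK_z(y)\le\sqrt N.\tag{11}$$
The average $W=N^{-1}\sum_yK_z(y)$ lies in $(0,1]$ and does not depend on $z$.

Let $F=\{z:u(z)\le x\}$. By (9) and the Cauchy–Schwarz inequality,
$$x\mu(F)\ge\sum_{z,y\in F}K_z(y)\mu(z)\mu(y)\ge\frac1{\sqrt{3\Lambda}}\sum_{j=j_0}^J\frac{2^{jd}}{Lg_j}\cdot\frac{\mu(F)^2}{3^dLg_j}\ge c\sqrt\Lambda\,\mu(F)^2 .$$
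This gives the key estimate
$$\mu\{u\le x\}\le Cx/\sqrt\Lambda,\qquad x>0.\tag{12}$$
On the other hand, $u(z)=0$ unless $\mu$ charges $B_{j_0}(z)$. By (9) and the choice of $j_0$, at most $\eta N/2$ cells have $u>0$.

**The signal missed by screening.** Let $s=\sqrt{C_2\log\Lambda/n_1}$, with $C_2$ chosen below. For large $n$ we have $s\le N^{-1/2}$. Put $X_z=K_z-(1-p)\sum_i(K_z)_i$. Call a cell $z$ *bad* if
$$|(\hat Q-Q)X_z|>\frac{s+u(z)}4 .$$
The measures $Q$ and $\pi$ have the same marginals. So (11) gives $|X_z|\le C\sqrt N$ and $QX_z^2\le C(1+\sqrt N\,u(z))$. With $x=s+u(z)$, Bernstein's inequality yields
$$\Pr(z\text{ is bad})\le2\exp\Big(-\frac{cn_1x^2}{1+\sqrt N\,x}\Big)\le2e^{-cn_1sx/2}\le2\Lambda^{-1-u(z)/s}.$$
The second step uses $1+\sqrt N\,x\le2x/s$, and the third holds for a large enough $C_2$.

The expected number of bad cells is at most $2N/\Lambda$. By (12), their expected signal mass is at most
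$$2\sum_{r\ge0}\Lambda^{-1-r}\mu\{u\le(r+1)s\}\le Cs\Lambda^{-3/2}.$$
By Markov's inequality, the following all hold outside an event of probability $O(\eta)$: the second part is regular, fewer than $\eta N/2$ cells are bad, and the bad cells have $\mu$-mass at most $s/\sqrt\Lambda$. Assume these properties from now on.

Put $\hat u(z)=\hat QK_z-(1-p)\hat\pi K_z$. Then
$$\hat c(z)=1-p+\frac{\hat u(z)}{\hat\pi K_z},\qquad \frac W2\le\hat\pi K_z\le2W .$$
The remainder in (10) for $f=K_z$ is at most $s/4$. So every cell that is not bad satisfies
$$|\hat u(z)-u(z)|\le\frac{s+u(z)}2 .$$

Since $|A|\ge\eta N$, the set $A$ contains a cell that has $u=0$ and is not bad. At that cell $\hat c\le1-p+s/W$. By the definition of $A$, the same inequality holds at every cell outside $A$, and so $\hat u\le2s$ there. A cell outside $A$ is therefore either bad or has $u\le5s$. From (12),
$$\mu(A^c)\le\frac{Cs}{\sqrt\Lambda}\le\frac{C\eta}{\sqrt n}.\tag{13}$$

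**The normal approximation.** Condition also on the second part. Let $f=1_A$ and $\omega=f-(1-p)\sum_if_i$. For a regular third part, (10) gives
$$T^0-p=\frac{(\tilde Q-Q)\omega-\mu(A^c)+O(n^{-3/4})}{1-\tilde\pi(A)},\qquad0\le\tilde\pi(A)\le4\eta.\tag{14}$$
Each $f_i$ takes values in $[0,1]$ and has $Q$-mean $\pi(A)\le4\eta$. Also $Q(A)=p+O(\eta)$. Thus
$$\mathrm{Var}_Q\,\omega=p(1-p)+O(\eta),\qquad|\omega|\le d+1 .$$
By the Berry–Esseen theorem, the distribution function of $\sqrt m\,(\tilde Q-Q)\omega/\sqrt{p(1-p)}$ is uniformly within $O(\eta)$ of $\Phi$.

By (13), the remaining terms in (14) shift this variable by $O(\eta)$ and multiply it by $1+O(\eta)$. Both $\Phi'(x)$ and $x\Phi'(x)$ are bounded, so these changes cost another $O(\eta)$. Adding the probabilities of the excluded events proves (3) for $T^0$.

For any copula, $E\sum_z|\tilde Q(z)-Q(z)|\le\sqrt{N/m}$ and $\mathrm{TV}(\tilde\pi,\pi)\le d\,\mathrm{TV}(\tilde Q,Q)$. Therefore
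$$\Pr\big(|T^1-\mathrm{TV}(Q,\pi)|>n^{-1/4}\big)\le Cn^{-3/16}\le C\eta.\tag{15}$$
In the mixture model, $\mathrm{TV}(Q,\pi)\le p$. So with probability $1-O(\eta)$,
$$T^1-2n^{-1/4}\le p-n^{-1/4}\le T^0 .$$
On that event $T_n=T^0$, which proves (3).

**Consistency.** Now let the copula be arbitrary and let $\Lambda\to\infty$. Regularity, the bound $\tilde\pi(A)\le4\eta$, and (15) do not use the mixture model.

The mesh of the grid tends to zero, so $\mathrm{TV}(Q,\pi)\to\mathrm{Ccor}$. Indeed, discretisation cannot increase total variation. For the reverse inequality, express total variation as a supremum over continuous test functions, and approximate each uniformly by functions constant on cells.

By (15), $T^1\to\mathrm{Ccor}$ in probability. With probability tending to one,
$$T^1-2n^{-1/4}\le T_n\le \frac{T^1}{1-4\eta}.$$
The result follows. ∎

### 5.3. Proofs of Theorems 1 and 2 and Proposition 1

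Suppose that the series in Theorem 1 diverges. Then $\Lambda\to\infty$ and $m/n\to1$, so Theorem 4 gives oracle efficiency and consistency. If the series converges, then $a$ is bounded in Theorem 3(a). By (2), $\iota(T_n)\to0$ then implies $\sigma(T_n;p,h)\to0$. This proves Theorem 1.

For Theorem 2, apply Theorem 4 to the larger class in (1). There
$$\Lambda=\frac{J+1}{64L_n^2}\asymp \frac{\log n}{L_n^2}.$$
This gives an oracle-efficient sequence when $L_n=o(\sqrt{\log n})$. Its inequity is at most twice the right side of (3), which is the upper bound in part 3.

Theorem 3(c) gives part 2 and the lower bound in part 3. If $L_n$ is not $o(\sqrt{\log n})$, then $a$ is bounded along a subsequence. Along that subsequence, (2) forces the sensitivity of any equitable sequence to zero. No sequence can then be oracle-efficient, which completes part 1.

The first claim of Proposition 1 follows from (1) and Theorem 1, since $\sum_j2^{j(d-2k)}$ diverges for $k\le d/2$. The second follows from Theorem 3(b). ∎

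## 6. DISCUSSIONS AND CONCLUSIONS

For each class $\mathcal S(g,L)$ with $L\ge2$, equitability costs either none or all of the local power at scale $n^{-1/2}$. In the first case, the usual binomial confidence interval for $p$, centred at $T_n$, is asymptotically valid uniformly over relationships and marginals. Two independent data sets with the same $p$ are ranked in either order with probability tending to $1/2$. This holds whatever their relationships in the class, and whatever the ratio of their growing sample sizes. It is the ranking property that Ding and Li examined by simulation. The proof of (3) uses the covering bound only for $j\le J$, so it also covers their nearly deterministic signals on thin strips, as long as the strip obeys that bound.

Blindness refers to the scale $n^{-1/2}$, and it does not prevent root-$n$ estimation. For a fixed class, choose $j$ with $3^dLg_j<2^{jd}$. Some $j$-box then carries no signal, so the minimum of $Q(B)/\pi(B)$ over $j$-boxes is $1-p$. This minimum can be estimated at rate $n^{-1/2}$. When the series converges, the error of any such estimator must depend on the relationship at that same scale.

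The lower bounds use relationships with faint secondary branches, and do not apply to smaller classes such as graphs of smooth functions. The upper bound assumes exactly independent background noise and keeps $p$ away from $0$ and $1$. We have not tuned the estimator or studied it numerically. For curves its guarantee improves only logarithmically in $n$, and Theorem 2 shows that this slowness is shared by every statistic with nonvanishing sensitivity. Whether a similar law holds for dependent background noise remains open.

## REFERENCES

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* **36** 1726–1757.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34** 326–349.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26** 1198–1211.

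Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23** 69–94.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* **49** 272–294.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32** 189–218.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* **28** 2635–2663.

Ding, A. A., Dy, J. G., Li, Y. and Chang, Y. (2017). A robust-equitable measure for feature ranking and selection. *J. Mach. Learn. Res.* **18** 1–46.

Ding, A. A. and Li, Y. (2013). Copula correlation: an equitable dependence measure and extension of Pearson's correlation. arXiv:1312.7214.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

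Kinney, J. B. and Atwal, G. S. (2014). Equitability, mutual information, and the maximal information coefficient. *Proc. Natl. Acad. Sci. USA* **111** 3354–3359.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* **20** 2043–2088.

Nguyen, V. H. and Matias, C. (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Stat.* **41** 1167–1194.

Patra, R. K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. Ser. B* **78** 869–893.

Reshef, D. N., Reshef, Y. A., Finucane, H. K., et al. (2011). Detecting novel associations in large data sets. *Science* **334** 1518–1524.

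Reshef, Y. A., Reshef, D. N., Sabeti, P. C. and Mitzenmacher, M. (2020). Equitability, interval estimation, and statistical power. *Statist. Sci.* **35** 202–217.

Simon, N. and Tibshirani, R. (2014). Comment on "Detecting novel associations in large data sets" by Reshef et al. arXiv:1401.7645.

Yang, X., Azadkia, M. and Wang, T. (2025). Coverage correlation: detecting singular dependencies between random variables. arXiv:2508.06402.
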